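# How Interpretable Can a Bandit Algorithm Be? A Cube-Root Law for Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Zhu and Kveton measure the interpretability of a bandit algorithm by its *model error*, the cumulative worst squared error of its reward estimates over the plausible actions. Their algorithm CODE keeps this error down by playing the most uncertain plausible action. We ask how close CODE, or any algorithm, comes to the smallest model error achievable in hindsight on the same plausible sets. Consider Gaussian linear bandits with dimension $d$, horizon $n$ and at most $K$ actions per round, and let $\gamma=d\log(1+n/d)$ and $h=\min\{d,4\log 2K\}$. Up to logarithmic factors, the competitive ratio of CODE is $\min\{\gamma^{1/2},h\}$, and the best possible ratio is $\min\{\gamma^{1/3},h^{1/2}\}$. The latter is attained by a simple modification of CODE that keeps its regret rate.

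## 1 Introduction

A bandit algorithm collects rewards, and it also produces estimates on which people act. In a clinical trial, for instance, the estimated effects of all treatments still under consideration matter. Mukherjee, Zhu and Kveton (2023) call an algorithm interpretable when these estimates are accurate. They score it by its model error and propose CODE, which takes a greedy $D$-optimal step among the plausible actions. They bound the model error of CODE in $K$-armed bandits and find that it beats their baselines in linear bandit experiments. This leaves a basic question:

> *On a given problem, how far is an algorithm's model error from the least that any choice of plausible actions could have achieved?*

Two observations show why the answer is not immediate.

- CODE attacks the largest *expected* squared error, but the metric charges the expected *largest* squared error. A large family of moderately uncertain actions can matter more than one very uncertain action.
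- When action sets change, today's observation determines the error on sets that have not yet appeared. Solving a design problem for the current set cannot anticipate them.

We answer the question in the Gaussian model, with the following contributions.

- We determine the competitive ratio of CODE (Theorem 1).
- We introduce CODA, **C**onstrained **O**ptimal **D**esign with **A**udits. In a random half of the rounds, it plays the plausible action on which a posterior sample disagrees most with the estimate. Its ratio is polynomially smaller than that of CODE, and it has the same regret rate (Theorem 2).
- We prove that no algorithm improves on CODA by more than logarithmic factors (Theorem 3).

Each entry below is tight up to a factor polylogarithmic in the entry itself.

| Regime | CODE | Best possible |
|---|---|---|
| All $d$, $K$ and $n\ge 2d$ | $\min\{\gamma^{1/2},h\}$ | $\min\{\gamma^{1/3},h^{1/2}\}$ |
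| $K\ge2^d$, $n$ polynomial in $d$ | $d^{1/2}$ | $d^{1/3}$ |
| $K\ge 2^d$, $n\ge e^d$ | $d$ | $d^{1/2}$ |
| $\log K\le\sqrt d$ | $\log K$ | $\sqrt{\log K}$ |

Section 2 gives the setting, and Section 3 presents the algorithm and the benchmark. Section 4 treats CODE, Section 5 treats CODA, and Section 6 gives the lower bound. Section 7 concludes.

## 2 Problem Formulation

We write $\|x\|_M^2=x^\top Mx$ and use $\preceq$ for the positive semidefinite order. Projections are orthogonal. The letters $c,C$ denote positive universal constants that may change between lines. Throughout, $K\ge2$, $n\ge2d$, and

$$\gamma=d\log(1+n/d)\ge d,\qquad h=\min\{d,\,4\log 2K\}.$$

The parameter is drawn as $\theta_*\sim\mathcal N(0,I_d)$. In round $t\le n$, the environment offers a nonempty set $\mathcal A_t$ of at most $K$ vectors of norm at most $1$. The set may be random and may depend on past actions and rewards, but not otherwise on $\theta_*$. The environment is *oblivious* if its sets are fixed in advance. The learner plays $A_t\in\mathcal A_t$ and observes $Y_t=\langle A_t,\theta_*\rangle+\eta_t$, with independent $\mathcal N(0,1)$ noise. Put

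$$V_t=I+\sum_{s<t}A_sA_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}A_sY_s .$$

Let $\mathbb E_t$ denote expectation given the past and $\mathcal A_t$. Under this conditioning, $\theta_*\sim\mathcal N(\hat\theta_t,V_t^{-1})$. In particular, $\hat\theta_t$ is a martingale.

Fix squared confidence radii $\beta_t\ge d$, such as the usual ones of Abbasi-Yadkori et al. (2011). As in Mukherjee et al. (2023), the *plausible set* and the *model error* are

$$S_t=\Big\{a\in\mathcal A_t:\ \langle a,\hat\theta_t\rangle+\sqrt{\beta_t}\|a\|_{V_t^{-1}}\ge\max_{a'\in\mathcal A_t}\big(\langle a',\hat\theta_t\rangle-\sqrt{\beta_t}\|a'\|_{V_t^{-1}}\big)\Big\},$$

$$Q_n=\sum_{t=1}^n\max_{a\in S_t}\langle a,\hat\theta_t-\theta_*\rangle^2 .$$

We also write $\sigma_t=\max_{a\in S_t}\|a\|_{V_t^{-1}}\le1$ and $D=\sum_{t\le n}\sigma_t^2$. CODE plays an action of $S_t$ that attains $\sigma_t$.

## 3 Interpretable Exploration via Audited Optimal Design

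**Algorithm 1 (CODA).** In round $t$, compute $S_t$ and toss a fair coin.

1. *Heads:* play $\arg\max_{a\in S_t}\|a\|_{V_t^{-1}}$.
2. *Tails (audit):* draw $g\sim\mathcal N(0,V_t^{-1})$ and play $\arg\max_{a\in S_t}|\langle a,g\rangle|$.

Ties are broken by a fixed rule. We make two remarks.

**(1) Audits.** The vector $g$ has the posterior law of $\hat\theta_t-\theta_*$. An audit therefore plays each action with the probability that it is the one responsible for the current model error.

**(2) Cost.** CODA needs at most one Gaussian sample per round beyond the work done by CODE. It has no new tuning parameter.

### 3.1 The Benchmark

For a finite set $S$, a positive definite $V$ and $g\sim\mathcal N(0,V^{-1})$, define

$$\ell(S,V)=\mathbb E\max_{a\in S}\langle a,g\rangle^2,\qquad w(S,V)=\mathbb E\max_{a\in S}|\langle a,g\rangle| .$$

Conditioning on each round gives $\mathbb EQ_n=\mathbb E\sum_t\ell(S_t,V_t)$.

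Now imagine a *planner* who is told $S_1,\dots,S_n$ in advance and runs a fresh experiment with one action from each set. Its smallest expected model error is

$$Q_n^*=\min_{b_1\in S_1,\dots,b_n\in S_n}\ \sum_{t=1}^n\ell(S_t,W_t),\qquad W_t=I+\sum_{s<t}b_sb_s^\top .$$

Holding the plausible sets fixed ensures that the learner and the planner answer for the same actions. The *competitive ratio* of an algorithm is the least $\alpha$ such that $\mathbb EQ_n\le\alpha\,\mathbb EQ_n^*$ in every environment with parameters $d,K,n$.

We use the following standard facts, proved in Appendix A.1. The *cube* on a set of $k$ coordinates consists of the $2^k$ unit vectors with entries $\pm k^{-1/2}$ there and zeros elsewhere.

**Lemma 3.1 (Gaussian Maxima).** Let $\sigma=\max_{a\in S}\|a\|_{V^{-1}}$.

(a) If $g'$ is centered Gaussian with covariance $\preceq\kappa V^{-1}$, then $\mathbb E\max_{a\in S}\langle a,g'\rangle^2\le\kappa\,\ell(S,V)$.

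(b) $\max\{\sigma^2,w(S,V)^2\}\le\ell(S,V)\le3w(S,V)^2$, and $\ell(S,V)\le\min\{d,4\log2|S|\}\,\sigma^2$.

(c) Let $y$ be centered Gaussian with covariance $\preceq\kappa I$, and let $\Pi$ be a fixed projection. If $x$ takes at most $K$ values and depends arbitrarily on $y$, then
$$(\mathbb E|\langle x,\Pi y\rangle|)^2\le\kappa\min\{h,\operatorname{rank}\Pi\}\ \mathbb E\|\Pi x\|^2 .$$

(d) For the cube $Z$ on $k$ coordinates, with sums taken over those coordinates,
$$w(Z,V)^2\ge\frac{2k^2}{\pi\sum_iV_{ii}},\qquad \ell(Z,V)\le\sum_i(V^{-1})_{ii}.$$

### 3.2 Related Optimal Design Works

The step taken by CODE goes back to Wynn (1970). Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) use designs that minimize a Gaussian width rather than a variance. Maiti et al. (2026) mix a width-optimal and a $G$-optimal design in equal parts, and show that the optimal width can be polynomially below the union bound. The gap between width and variance is thus known for a single given set, and CODA can be viewed as an online counterpart of such a mixture.

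Ruan et al. (2021) and Zanette et al. (2021) give variance guarantees for i.i.d. action sets. Asadollahi and Ostrovskii (2026) study adversarial online $D$-optimal design against a fixed allocation, without pooling information across rounds. We know of no earlier competitive analysis of model error. Standard arguments give the ratio $O(h)$, as the proof of Theorem 1 shows.

Several of our tools are borrowed. Lemma 4.1 combines the elliptical potential lemma (Abbasi-Yadkori et al., 2011) with the greedy argument of Fisher et al. (1978). Lemma 5.1 is a self-normalized use of the trace exponential method of Ahlswede and Winter (2002), and we derandomize it in the manner of Wigderson and Xiao (2008). The geometric stages in Appendix A.4 resemble lower bounds for online Nash welfare (Banerjee et al., 2022).

## 4 CODE: A Warm-Up

**Theorem 1.** *The competitive ratio of CODE is*

*(a) at most $\min\{16\sqrt\gamma,4h\}$;*

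*(b) at least $c\min\{\sqrt d,h\}$, even over oblivious environments;*

*(c) at least $c\min\{\sqrt\gamma,h\}$ when $n\ge d^3$.*

The upper bound rests on two lemmas that we reuse for CODA. In all upper bound proofs, $(b_t)$ is a minimizer in $Q_n^*$ and $(W_t)$ are its design matrices.

**Lemma 4.1 (Price of Information).** If $A_t\in S_t$ for all $t$, then $\sum_t\|A_t\|^2_{V_t^{-1}}\le\min\{2\gamma,4Q_n^*\}$.

*Proof.* Since $x\le2\log(1+x)$ on $[0,1]$, the sum is at most $2\log\det V_{n+1}\le2\gamma$. Let $M_t=V_t+W_t-I$, which dominates both $V_t$ and $W_t$. Concavity of $\log\det$ and Lemma 3.1(b) give

$$\log\det V_{n+1}\le\log\det M_{n+1}\le\sum_t\Big(\|A_t\|^2_{M_t^{-1}}+\|b_t\|^2_{M_t^{-1}}\Big)\le2\sum_t\ell(S_t,W_t).\qquad\blacksquare$$

Next, the planner can be far ahead of the learner only on a small subspace.

**Lemma 4.2 (Planner's Lead).** Let $U\succeq V_t$ and $\rho\ge1$. Let $\Pi$ project onto the eigenspaces of $M=U^{-1/2}(W_t-I)U^{-1/2}$ with eigenvalues at least $\rho$. Then

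$$\operatorname{rank}\Pi\le D/\rho,\qquad U^{-1/2}(I-\Pi)U^{-1/2}\preceq2\rho\,W_t^{-1}.$$

*Proof.* We have $\operatorname{tr}M=\sum_{s<t}\|b_s\|^2_{U^{-1}}\le\sum_{s<t}\|b_s\|^2_{V_s^{-1}}\le D$, which bounds the rank. Also $U^{-1/2}W_tU^{-1/2}\preceq I+M$, because $U\succeq I$. Inverting gives $U^{1/2}W_t^{-1}U^{1/2}\succeq(I+M)^{-1}\succeq(I-\Pi)/(2\rho)$. ∎

**Proof of Theorem 1(a).** For CODE, Lemma 4.1 gives $D\le\min\{2\gamma,4Q_n^*\}$. By Lemma 3.1(b), $\sum_t\ell(S_t,V_t)\le hD\le4hQ_n^*$.

For the other bound, apply Lemma 4.2 with $U=V_t$. For a standard Gaussian $z$, split $V_t^{-1/2}z$ into $V_t^{-1/2}(I-\Pi)z$ and $V_t^{-1/2}\Pi z$. Using Lemma 3.1(a) on the first part and Cauchy–Schwarz on the second,

$$\ell(S_t,V_t)\le4\rho\,\ell(S_t,W_t)+2\sigma_t^2D/\rho .$$

The sum over $t$ is at most $4\rho Q_n^*+2D^2/\rho\le(4\rho+16\gamma/\rho)Q_n^*$. Take $\rho=2\sqrt\gamma$. ∎

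Singleton action sets show that every competitive ratio is at least $1$. In lower bound proofs we may therefore assume that the claimed rate exceeds a large constant. Unused rounds offer $\{0\}$.

**Proof of Theorem 1(b).** Let $k=\lfloor\min\{\sqrt{d/3},\log_2(K-1)\}\rfloor$. Choose distinct coordinate vectors $e_1,\dots,e_k$ and $y_1,\dots,y_{2k^2}$, and let $Z$ be the cube on $e_1,\dots,e_k$.

- In rounds $t\le k^2$, offer $\{y_t,\frac12e_i\}$, with $i$ cycling through $1,\dots,k$.
- In rounds $k^2<t\le2k^2$, offer $\{y_t\}\cup\frac12Z$.

By induction, all offered actions have estimate zero and are plausible, and CODE plays $y_t$. Lemma 3.1(d) gives $\mathbb EQ_n\ge k^3/(2\pi)$.

The planner can play $\frac12e_i$ throughout the first half, at a cost of at most $5/4$ per round. Its design matrix is then diagonal, with entry at least $k/4$ at each $e_i$. Each later round costs at most $1+\frac14\cdot k\cdot\frac4k=2$. Hence $Q_n^*\le4k^2$, and the ratio is at least $k/(8\pi)$. ∎

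Part (c) is proved in Appendix A.3.

## 5 Linear Bandits with Audits

### 5.1 Model Error and Regret Analysis

**Theorem 2.** *In every environment, CODA satisfies*

$$\mathbb EQ_n\le C(1+\log h)\min\{\gamma^{1/3},h^{1/2}\}\ \mathbb EQ_n^* .$$

*Moreover, for every fixed $\theta_*$, its expected regret over the rounds with $\|\hat\theta_t-\theta_*\|^2_{V_t}\le\beta_t$ is at most $8\sqrt{\gamma n\max_t\beta_t}$.*

With the usual radii, the second claim gives the $\widetilde O(d\sqrt n)$ regret of CODE.

The idea behind the first claim is as follows. If the learner's error is much larger than the planner's, it must come from the subspace of Lemma 4.2. The learner does not know this subspace, but audits follow the error into it and so erode the planner's lead. This improves the term $D^2/\rho$ of Section 4 to $D^2/\rho^2$, which produces the cube root.

There is one complication. The plan is chosen in hindsight, so it can exploit directions that the audits missed by chance. We therefore work with the *expected* design and show that the realized design tracks it. Define

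$$H_t=\mathbb E_t[A_tA_t^\top],\qquad G_t=\tfrac16\sum_{s\le t}H_s,\qquad U_t=V_t+G_t,$$

$$R_t=V_t^{-1/2}G_tV_t^{-1/2},\qquad u_t=V_t^{-1/2}A_t,\qquad \tau_t=\operatorname{tr}\big(e^{R_t}V_t^{-1/2}H_tV_t^{-1/2}\big).$$

The matrix $R_t$ is known before $A_t$ is drawn, so $\tau_t=\mathbb E_t[u_t^\top e^{R_t}u_t]$.

**Lemma 5.1 (Tracking).** $\mathbb E\sum_t\tau_t\le2\,\mathbb E\sum_t\|u_t\|^2$.

*Proof.* Let $\Phi_t=\operatorname{tr}\exp(V_t^{-1/2}G_{t-1}V_t^{-1/2})$, so that $\Phi_1=d\le\Phi_{n+1}$. Fix $t$ and write $R=R_t$ and $u=u_t$. Convexity of the trace exponential gives

$$\operatorname{tr}e^R\le\Phi_t+\tau_t/6 .$$

Since $V_{t+1}=V_t^{1/2}(I+uu^\top)V_t^{1/2}$, the matrix $V_{t+1}^{-1}G_t$ has the same eigenvalues as

$$R^{1/2}(I+uu^\top)^{-1}R^{1/2}=R-vv^\top,\qquad v=\frac{R^{1/2}u}{\sqrt{1+\|u\|^2}} .$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$. Together with $e^{-vv^\top}\preceq(I+vv^\top)^{-1}$, it yields

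$$\Phi_{t+1}\le\operatorname{tr}e^R-\frac{v^\top e^Rv}{1+\|v\|^2}=\operatorname{tr}e^R-\frac{u^\top Re^Ru}{1+\|u\|^2+u^\top Ru}.$$

Put $\xi=u^\top(e^R-I)u$. Then $\xi\le u^\top Re^Ru$, because $e^x-1\le xe^x$. The functions $x$ and $e^x-1$ are both increasing, so Chebyshev's sum inequality in the eigenbasis of $R$ gives

$$(u^\top Ru)\,\xi\le\|u\|^2\,u^\top R(e^R-I)u\le u^\top Re^Ru .$$

As $\|u\|\le1$, the last fraction is at least $\xi/3$. Therefore

$$\Phi_{t+1}-\Phi_t\le\tfrac16\tau_t-\tfrac13u_t^\top e^{R_t}u_t+\tfrac13\|u_t\|^2. \tag{1}$$

Sum over $t$ and take expectations. All terms are bounded, since $\|R_t\|\le n$. ∎

Fix $\rho\ge1$. Let $\Pi_t$ be the projection of Lemma 4.2 for $U=U_t$, and put

$$p_t=\operatorname{tr}\big(\Pi_tU_t^{-1/2}H_tU_t^{-1/2}\big).$$

This is the effort that the learner spends where the planner leads.

**Lemma 5.2 (Catching Up).** On every sample path, $\sum_tp_t\le12D/\rho$.

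*Proof.* For $B\succeq0$, let $\Psi(U,B)=\log\det(U+B)-\log\det U\ge0$. This function is convex in $U$. Indeed, its second derivative in a symmetric direction $X$ is

$$\operatorname{tr}\big[(U^{-1}X)^2\big]-\operatorname{tr}\big[((U+B)^{-1}X)^2\big]\ge0,$$

because $\operatorname{tr}(PXP'X)$ is nondecreasing in each of $P,P'\succeq0$.

Set $B_t=(W_t-I)/\rho$ and $U_0=I$. By the definition of $\Pi_t$,

$$U_t^{-1}-(U_t+B_t)^{-1}\succeq\tfrac12U_t^{-1/2}\Pi_tU_t^{-1/2}.$$

Since $U_t-U_{t-1}\succeq H_t/6$, convexity gives

$$\Psi(U_{t-1},B_t)-\Psi(U_t,B_t)\ge\operatorname{tr}\Big[\big(U_t^{-1}-(U_t+B_t)^{-1}\big)(U_t-U_{t-1})\Big]\ge p_t/12 .$$

On the other hand, $\Psi(U_t,B_{t+1})-\Psi(U_t,B_t)\le\|b_t\|^2_{V_t^{-1}}/\rho\le\sigma_t^2/\rho$. Telescoping from $\Psi(U_0,B_1)=0$ proves the claim. ∎

**Lemma 5.3 (Per-Round Model Error).** Let $\kappa=1+\log h$. On every sample path,

$$\ell(S_t,V_t)\le18\Big(\tau_t+\kappa\min\{h,D/\rho\}\,p_t+\kappa\rho\,\ell(S_t,W_t)\Big).$$

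*Proof.* Fix the entire path and drop the index $t$. All expectations in this proof are over a fresh $z\sim\mathcal N(0,I)$, so it does not matter that $\Pi$ depends on the future. Let $a(z)$ be the audit action for $g=V^{-1/2}z$. An audit has probability $1/2$, so $\mathbb E[a(z)a(z)^\top]\preceq2H$.

Let $F$ project onto the eigenspaces of $R$ with eigenvalues above $\log h$. Then $hF\preceq e^R$ and $I-F\preceq\kappa(I+R)^{-1}$. Since $U=V^{1/2}(I+R)V^{1/2}$, the vector $y=U^{1/2}V^{-1/2}(I-F)z$ has covariance $\preceq\kappa I$. Decompose

$$g=V^{-1/2}Fz+U^{-1/2}\Pi y+U^{-1/2}(I-\Pi)y=:g_1+g_2+g_3,$$

and let $w_i=\mathbb E|\langle a(z),g_i\rangle|$. Lemma 3.1(c), applied with $x=V^{-1/2}a(z)$ and then with $x=U^{-1/2}a(z)$, gives

$$w_1^2\le2h\operatorname{tr}(FV^{-1/2}HV^{-1/2})\le2\tau,\qquad w_2^2\le2\kappa\min\{h,D/\rho\}\,p .$$

By Lemma 4.2, $g_3$ has covariance $\preceq2\kappa\rho W^{-1}$. Lemma 3.1(a) then gives $w_3^2\le2\kappa\rho\,\ell(S,W)$. Finally, by Lemma 3.1(b),

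$$\ell(S,V)\le3w(S,V)^2\le3(w_1+w_2+w_3)^2\le9(w_1^2+w_2^2+w_3^2).\qquad\blacksquare$$

**Proof of Theorem 2.** *Step 1 (Moments of $D$).* The coin lands heads with probability $1/2$, so $\sigma_t^2\le2\mathbb E_t\|u_t\|^2$. Lemma 4.1 gives $\mathbb ED\le8\mathbb EQ_n^*$ and $\mathbb E_t\sum_{s\ge t}\sigma_s^2\le4\gamma$. Hence

$$\mathbb ED^2\le2\,\mathbb E\sum_t\sigma_t^2\ \mathbb E_t\sum_{s\ge t}\sigma_s^2\le8\gamma\,\mathbb ED\le64\gamma\,\mathbb EQ_n^* .$$

*Step 2 (Model error).* Lemmas 5.1 and 4.1 give $\mathbb E\sum_t\tau_t\le8\mathbb EQ_n^*$. Summing Lemma 5.3 and using Lemma 5.2,

$$\mathbb EQ_n\le18\Big(8+12\kappa\min\Big\{\frac{8h}{\rho},\frac{64\gamma}{\rho^2}\Big\}+\kappa\rho\Big)\mathbb EQ_n^* .$$

For $\rho=\min\{\gamma^{1/3},h^{1/2}\}$, the inner minimum is at most $64\rho$.

*Step 3 (Regret).* Suppose that $\|\hat\theta_t-\theta_*\|^2_{V_t}\le\beta_t$. Then the optimal action is plausible. Its confidence interval meets that of $A_t$, and both have length at most $2\sqrt{\beta_t}\sigma_t$. The regret of the round is thus at most $4\sqrt{\beta_t}\sigma_t$. The bound $\mathbb ED\le4\gamma$ does not use the prior, and Cauchy–Schwarz finishes the proof. ∎

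### 5.2 Two Consequences

**A deterministic version.** Keep $H_t$ as the second moment of the random choice that CODA would make, but play

$$A_t=\arg\max_{a\in S_t}\ a^\top V_t^{-1/2}e^{R_t}V_t^{-1/2}a .$$

Then $u_t^\top e^{R_t}u_t\ge\max\{\tau_t,\sigma_t^2\}$. By (1) and Lemma 4.1, both $\sum_t\tau_t$ and $D$ are at most $\min\{4\gamma,8Q_n^*\}$. Lemmas 5.2 and 5.3 are unchanged. So $\sum_t\ell(S_t,V_t)$ is within the factor of Theorem 2 of $Q_n^*$ on every sample path. The price is that $H_t$ is a Gaussian integral.

**A direct comparison with CODE.** The gain is not an artifact of the two algorithms having different plausible sets. Run CODA on the instance of Theorem 1(b), with $d=3k^2$ and $K=2^k+1$.

The action $\frac12e_i$ is implausible only if $\langle e_i,\hat\theta_t\rangle<-2\sqrt d$. By Doob's maximal inequality, this ever happens with probability at most $1/(4d)$. A planner who plays $\frac12e_i$ whenever it is plausible thus ends the first half with $\mathbb E[1/W_{ii}]\le5/k$. It follows that $\mathbb EQ_n^*\le(\frac54+\frac94)k^2$.

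By Theorem 2, the expected model error of CODA is $O(k^{5/2}\log k)$. That of CODE is at least $k^3/(2\pi)$.

## 6 Limits of Interpretability

**Theorem 3.** *Every algorithm, even one that plays implausible actions, has competitive ratio at least $c\,r/\sqrt{\log2r}$, where*

*(a) $r=\min\{d^{1/3},h^{1/2}\}$, even over oblivious environments;*

*(b) $r=\min\{\gamma^{1/3},h^{1/2}\}$ when $n\ge d^3$.*

If $n<d^3$, then $d\le\gamma\le d\log(1+d^2)$. Also $\min\{\gamma^{1/3},h^{1/2}\}\ge h^{1/3}$. Theorems 1–3 therefore give the table in Section 1.

**Proof of Theorem 3(a).** *Step 1 (Instance).* Let $k=\lfloor r^2/8\rfloor$ and $q=\lfloor r/\sqrt{\log r}\rfloor$. For large $r$, we have $kq\le d$, $2^k\le K$ and $q^2\le k$. Form $k$ disjoint groups of $q$ coordinates.

In phase one, offer the $q$ coordinate vectors of each group for $q$ rounds, one group after another. Then mark one coordinate per group uniformly at random. In phase two, offer the cube $Z$ on the marked coordinates for $k$ rounds. This takes at most $2d$ rounds.

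Let $\mu_t=\max_{a\in\mathcal A_t}|\langle a,\hat\theta_t\rangle|$. Since $\beta_t\ge d$,

$$a\in\mathcal A_t\setminus S_t\quad\Longrightarrow\quad\|a\|_{V_t^{-1}}<2\mu_t/\sqrt d. \tag{2}$$

*Step 2 (Planner).* In phase one, every offered action has $\|a\|^2_{V_t^{-1}}\ge1/q$. By (2), it can be implausible only if $\mu_t^2>k/4$. The squared norm of $\hat\theta_t$ on a group is a submartingale with mean at most $q$. By Doob's inequality, the whole group stays plausible during its rounds except with probability $4q/k\le4/q$.

Let the planner play the marked coordinate whenever it is plausible. Phase one costs at most $4kq\log2q$. It ends with a diagonal $W$ such that $\mathbb E[1/W_{ii}]\le5/q$ for each marked $i$. By Lemma 3.1(a) and (d),

$$\mathbb EQ_n^*\le4kq\log2q+5k^2/q\le Ckr\sqrt{\log r}.$$

*Step 3 (Learner).* In phase one, each marked coordinate is played once in expectation. Phase two adds at most $k$ to the trace of $V_t$. Throughout phase two, the marked diagonal entries of $V_t$ therefore have expected sum at most $3k$. Lemma 3.1(d) and Jensen's inequality give $\mathbb Ew(Z,V_t)\ge\sqrt{2k/(3\pi)}$.

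In this phase, $\mu_t$ is at most the norm of $\hat\theta_t$ on the marked coordinates, so $\mathbb E\mu_t\le\sqrt k$. With $w(\emptyset,\cdot)=0$, (2) and Lemma 3.1(b) give

$$\mathbb Ew(Z\setminus S_t,V_t)\le\sqrt{4\log2^{k+1}}\cdot2\sqrt{k/d}\le5\sqrt{k/q}.$$

Since $w$ is subadditive in the set, $\mathbb Ew(S_t,V_t)\ge\sqrt k/3$ for large $r$. Hence $\mathbb EQ_n\ge k^2/9\ge c\,(r/\sqrt{\log r})\,\mathbb EQ_n^*$. This holds on average over the marks, so it holds for some fixed choice of marks. ∎

Part (b) is proved in Appendix A.4.

## 7 Conclusions and Future Work

Playing the most uncertain plausible action is not the best way to control model error. Adding audits attains the optimal competitive ratio up to logarithmic factors, at no cost in the regret rate. What remains of the ratio is the price of not knowing future action sets.

We have not closed the logarithmic gaps. Our model error guarantees also rely on the Gaussian prior and noise, and a frequentist analogue remains open.

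## A Appendix

### A.1 Proof of Lemma 3.1

(a) In law, $\sqrt\kappa\,g$ is $g'$ plus an independent centered Gaussian. Apply Jensen's inequality.

(b) The lower bounds are immediate. The function $z\mapsto\max_a|\langle a,V^{-1/2}z\rangle|$ is $\sigma$-Lipschitz, so its variance is at most $\sigma^2$ by the Gaussian Poincaré inequality. Since $w^2\ge2\sigma^2/\pi$, we get $\ell\le w^2+\sigma^2\le3w^2$. Cauchy–Schwarz gives $\ell\le d\sigma^2$. Finally, centered Gaussians $\xi_1,\dots,\xi_m$ of variance at most $1$ satisfy $\mathbb Ee^{\xi_i^2/4}\le\sqrt2$, so Jensen's inequality gives

$$\mathbb E\max_i\xi_i^2\le4\log2m. \tag{3}$$

(c) We have $|\langle x,\Pi y\rangle|\le\|\Pi x\|\,\zeta$, where $\zeta$ is the maximum of $|\langle x',\Pi y\rangle|/\|\Pi x'\|$ over the possible values $x'$ with $\Pi x'\ne0$. By (3), $\mathbb E\zeta^2\le4\kappa\log2K$. Also $\mathbb E\zeta^2\le\mathbb E\|\Pi y\|^2\le\kappa\operatorname{rank}\Pi$. Apply Cauchy–Schwarz.

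(d) The maximum over the cube is $k^{-1/2}\sum_i|g_i|$, and its square is at most $\sum_ig_i^2$. Its mean is $\sqrt{2/(\pi k)}\sum_i\sqrt{(V^{-1})_{ii}}$. Use $(V^{-1})_{ii}\ge1/V_{ii}$ and the convexity of $x^{-1/2}$. ∎

### A.2 Keeping All Actions Plausible

Over long horizons, accurate estimates would shrink the plausible sets. One extra coordinate lets the environment prevent this.

Let $d'<d$, $T=160^2d'$ and $T\le N\le n/2$. A *schedule* is a sequence $\mathcal M_1,\dots,\mathcal M_N\subset\mathbb R^{d'}$ of sets of at most $K$ vectors, each of norm at most $T^{-1/2}$. The *nominal cost* of choices $x_t\in\mathcal M_t$ is $\sum_t\ell(\mathcal M_t,X_t)$, where $X_t=I+\sum_{s<t}x_sx_s^\top$.

Let $f$ be coordinate vector number $d'+1$. The environment first offers $\{f\}$ for $N$ rounds. In round $N+t$ it offers

$$\{x+c_t(x)f:x\in\mathcal M_t\},\qquad c_t(x)=-\frac{\langle x,\hat\theta_{N+t}\rangle}{\langle f,\hat\theta_{N+t}\rangle}.$$

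If some $c_t(x)$ is undefined or exceeds $1/2$ in absolute value, the environment *aborts* instead and offers $\{0\}$ from then on. All offered actions are plausible, because they have equal estimates.

**Lemma A.1 (Simulation).** For every algorithm:

(i) The environment aborts with probability at most $1/4$.

(ii) Before an abort, $\frac12\|x\|^2_{X_t^{-1}}\le\|x+c_t(x)f\|^2_{V_{N+t}^{-1}}\le2\|x\|^2_{X_t^{-1}}+\frac1{2N}$.

(iii) If there is no abort, $\sum_t\ell(S_t,V_t)$ is at least half the learner's nominal cost.

(iv) $Q_n^*$ is at most $2+\log N$ plus four times the nominal cost of any plan.

*Proof.* Consider three events:

- The norm of $\hat\theta_t$ on the first $d'$ coordinates ever exceeds $4\sqrt{d'}$. By Doob's inequality, this has probability at most $1/16$.
- $|\langle f,\hat\theta_{N+1}\rangle|<1/10$. This variable is $\mathcal N(0,N/(N+1))$, so the probability is at most $1/10$.
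- $\langle f,\hat\theta_t\rangle$ later moves by more than $1/20$ from its value at time $N+1$. By Doob's inequality, this has probability at most $400/N\le1/16$.

Outside these events, $|c_t(x)|\le80\sqrt{d'/T}=1/2$. This proves (i).

For any scalar $\lambda$,

$$\tfrac12xx^\top-\lambda^2ff^\top\preceq(x+\lambda f)(x+\lambda f)^\top\preceq2xx^\top+2\lambda^2ff^\top .$$

So on the coordinates in use, the true design matrix of any sequence of choices lies between $\frac12(X_t\oplus N)$ and $2(X_t\oplus N)$. This gives (ii). By Lemma 3.1(a), the true cost of round $N+t$ lies between $\frac12\ell(\mathcal M_t,X_t)$ and $4\ell(\mathcal M_t,X_t)+1/N$. The first $N$ rounds cost at most $1+\log N$. This gives (iii) and (iv). ∎

### A.3 Proof of Theorem 1(c)

*Step 1 (Schedule).* We may assume that $d$ and $K$ are large. Let $m=\lfloor(d-1)/3\rfloor$, $d'=3m$, $J=\lfloor n/(4m)\rfloor$ and $N=2mJ$. Put $v_j=1/(T+j)$ and $s=\sum_{j=0}^{J-1}v_j$. Since $n\ge d^3$, we have $J/T\ge n^{1/4}$. Hence $s\ge\frac14\log n$ and $ms\ge c\gamma$. Let

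$$k=\big\lfloor\min\{\sqrt{ms},\,m,\,\log_2(K-1)\}\big\rfloor\ge c\min\{\sqrt\gamma,h\}.$$

Reserve coordinates $e_1,\dots,e_k$. The schedule has $2m$ blocks of $J$ rounds, and each block has its own further coordinate $y$. Round $j=0,\dots,J-1$ of a block has the set

$$\{T^{-1/2}y\}\cup\tfrac13\sqrt{v_j}\,Z'.$$

In the first $m$ blocks, $Z'=\{e_i\}$, with $i$ cycling from block to block. In the last $m$ blocks, $Z'$ is the cube on $e_1,\dots,e_k$.

*Step 2 (CODE).* Suppose that CODE has always chosen the action along $y$. In round $j$, this action has nominal variance $v_j$, and all others have $v_j/9$. As $N\ge2(T+J)$, we have $2v_j/9+1/(2N)<v_j/2$. By Lemma A.1(ii), CODE chooses it again. Absent an abort, its nominal cost is at least $2kms/(9\pi)$. Thus $\mathbb EQ_n\ge ckms$.

*Step 3 (Planner).* The planner chooses $T^{-1/2}y$ for even $j$ and another action for odd $j$. Its nominal variance for $T^{-1/2}y$ is then at most $2v_j$. Each of the first $m$ blocks costs at most $3s$, and adds $\frac19\sum_{j\text{ odd}}v_j\ge s/27$ to the diagonal entry of some $e_i$. Every $e_i$ receives at least $m/(2k)$ blocks, so its entry reaches $ms/(54k)$.

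By Lemma 3.1(d), each later block costs at most $2s+\frac s9\cdot\frac{54k^2}{ms}\le8s$. Lemma A.1(iv) gives $Q_n^*\le Cms$, so the ratio is at least $ck$. ∎

### A.4 Proof of Theorem 3(b)

*Step 1 (Parameters).* For large $r$, set

$$q=\lfloor r/\sqrt{\log r}\rfloor,\quad s=\min\{q,\lfloor\tfrac14\log_2n\rfloor\},\quad m=\Big\lfloor\frac{r^2}{20s}\Big\rfloor,\quad k=ms,\quad d'=2qm .$$

Then $r^2/40\le k\le r^2/20$, so $2q\le2^k\le K$. If $s=q$, then $d'\le r^2/10<d$. Otherwise $s\ge\frac15\log n$, and $d'\le r^3/(10s)\le d/2$.

*Step 2 (Schedule).* Form $m$ groups of $2q$ coordinates, all initially *live*. In stage $j=1,\dots,s$, each group in turn gets a block of $2^jqT$ rounds. The set in this block consists of the group's live coordinate vectors, scaled by $T^{-1/2}$. At the end of the stage, one uniformly random live coordinate per group is marked and stops being live. Each group always has at least $q$ live coordinates.

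Let $\Omega$ be diagonal, with entry $2^j$ at coordinates marked in stage $j$ and $1$ elsewhere. Let $Z$ be the cube on the $k$ marked coordinates. The final phase has $2^skT$ rounds with the set $(2^sT)^{-1/2}\Omega^{1/2}Z$. Such a round has nominal cost

$$\frac{\ell(Z,\bar X_t)}{2^sT},\qquad\text{where }\bar X_t=\Omega^{-1/2}X_t\Omega^{-1/2}.$$

The total length satisfies $N\le3mq2^sT\le Cd^2n^{1/4}\le n/2$, and $\log N\le Ckq$.

*Step 3 (Learner).* By the end of stage $j$, the learner has added at most $2^{j+1}q$ to the trace of $X_t$ on any group. The coordinate marked then has expected diagonal entry at most $1+2^{j+1}\le3\cdot2^j$. Here we freeze $X_t$ upon an abort. By Markov's inequality, the marked diagonal entries of $\bar X_t$ sum to at most $12k$ at the start of the final phase, with probability at least $3/4$. That phase adds at most $k$.

Apply Lemma A.1(i) conditionally on the marks. With probability at least $1/2$, there is no abort and the sum stays at most $13k$. On this event, Lemma 3.1(d) shows that the nominal cost is at least $2k^2/(13\pi)$. Hence $\mathbb EQ_n\ge ck^2$.

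*Step 4 (Planner).* In each block of stage $j$, the planner chooses every live coordinate $2^{j-2}T$ times, which uses at most half of the block. It spends the rest on the coordinate about to be marked.

Live coordinates thus enter stage $j$ with diagonal entries at least $2^{j-3}$. By Lemma 3.1(b), each of the $k$ blocks costs at most $32q\log4q$. A coordinate marked in stage $j$ has entry at least $2^{j-1}q$. By Lemma 3.1(d), the final phase costs at most $2k^2/q$. Lemma A.1(iv) now gives

$$Q_n^*\le C\big(kq\log4q+k^2/q\big)\le Ckr\sqrt{\log r}.$$

Since $k\ge r^2/40$, the ratio is at least $c\,r/\sqrt{\log r}$. ∎
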